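# A Theoretical Study on Retaining Every Task in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Class incremental learning (CIL) must identify the task of a test input. Kim et al. [1] showed that an accurate trained CIL model contains an out-of-distribution (OOD) detector for each task. Those detectors only reject tasks the model was trained on, so the result leaves open whether CIL requires OOD detection to be *learnable*. This paper studies that question when every task must be retained. With one test input, the answer is yes. As the number of tasks $T$ grows, the optimal worst-task error equals the optimal OOD detection error up to an absolute constant, even for joint training. Without learnable OOD detection, $\Theta(T)$ examples per task are needed, already for a linear softmax classifier in the plane. For frozen task models, OOD detection remains necessary at every test batch size. In contrast, the main result shows that *two* test inputs from the same task almost remove the cost, provided the way the heads are combined may be revised. For every head class of VC dimension $d$, $\tilde O(d(\log^*T)^2/\epsilon)$ examples per task give error $\epsilon$ on every task. This includes classes for which OOD detection from two inputs is impossible at every sample size.

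## 1 Introduction

A continual learner receives tasks one after another, each with its own classes. In *task incremental learning* (TIL), a test input comes with its task-id. In *class incremental learning* (CIL), it does not. Kim et al. [1] factor a CIL predictor into *within-task prediction* (WP) and *task-id prediction* (TP). They relate TP to OOD detection and conclude that good OOD detection is necessary and sufficient for CIL, given good WP.

Their analysis concerns a model that has already been trained on all the tasks. OOD detection, however, asks a model trained on one task to reject inputs of a kind it has never seen. A designer needs to know whether this second problem has to be solved. Two notions determine the answer.

**Worst-task error.** This is the largest expected error on any one task. Unlike the average over tasks, it registers the complete loss of an old task. It is also the worst-case error when task frequencies at test time are unknown.

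**Test batch size.** The predictor receives $B$ independent inputs from one unknown task. Standard CIL has $B=1$.

Fix a class of task heads with finite VC dimension and a sufficiently small constant target error. The results give the following numbers of training examples per task.

| | OOD detection from $B$ inputs is learnable | It is not learnable |
|---|---|---|
| Unrestricted learners, $B=1$ (Theorem 1) | $O(1)$ | $\Theta(T)$ |
| Frozen learners, any $B$ (Theorem 3) | $O(1)$ | unbounded in $T$ |
| Unrestricted learners, $B=2$ (Theorem 4) | $O(1)$ | $O((\log^*T)^2)$ |

Logarithms are base 2, and $\log^*T$ is the number of logarithms needed to bring $T$ down to at most 1. The first two rows establish the principle of [1] as a statement about learning. The last row shows that the principle depends sharply on the single-input protocol.

## 2 Related Work

Kim et al. [2] prove that CIL is learnable if OOD detection is. This is a sufficiency result, and its error bound carries a factor $T$. Khademi Nori and Kim [3] compare discriminative and generative training through the losses they optimize. A recent paper [4] bounds task confusion through a Mahalanobis margin. Chen et al. [5] prove memory lower bounds, whereas the lower bounds here allow unlimited memory. Test batches from one task are used empirically by iTAML [6] and SupSup [7].

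Fang et al. [8] and Garov and Chaudhuri [9] show that OOD detection is often not learnable. Hiding an outlier in an unseen hole of the support is a standard device in such proofs, and it is used below. Single-input OOD detection, as defined here, is learning from positive examples [10], which is governed by the 1-centered star number [11].

Multi-distribution learning [12, 13] also controls the error on every distribution. A model with $T$ heads has dimension of order $dT$, so the non-adaptive bounds in that literature require order $dT$ examples per task. The better bounds request extra data from difficult distributions, which a continual learner cannot do for past tasks.

The constructions borrow several ideas. Theorem 5 adapts the elimination scheme of [12], and first reducing to a short list of labels is an idea from [14]. Theorem 4 uses the one-inclusion predictor [15], rank arguments from conformal prediction [16], and shifted partitions [17]. Its repeated logarithmic reduction resembles distributed coloring [18].

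## 3 TP and OOD Detection as Learning Problems

This section defines the two problems. It then compares them for arbitrary learners and for frozen ones.

### 3.1 Problem Setting

Let $H$ be a family of subsets of a set $Z$, the regions that one head can represent. Write $d\ge1$ for its VC dimension. An input is $x=(x^1,\dots,x^T)$, where $x^k\in Z\cup\{\bot\}$ is what head $k$ reads. The symbol $\bot$ means that the features of head $k$ are inactive. Shared features are the special case $x^1=\dots=x^T$.

Task $k$ has input distribution $P_k$. To avoid measurability questions, all distributions have finite support of unrestricted size.

**Assumption 1.** For every $k$ there is $h_k\in H$ such that $x^k\in h_k$ almost surely under $P_k$, and $x^k\notin h_k$ almost surely under each $P_j$ with $j<k$.

Thus one head can separate each new task from the past.

A learner receives $n\ge1$ independent examples of each task. Let $\mathrm{err}_k$ be the probability that it misidentifies the task of $B$ fresh inputs from $P_k$. This probability includes the training data and the learner's randomness. Define
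$$\mathcal E_B(n,T)=\inf_{\text{learner}}\ \sup_{P_1,\dots,P_T}\ \max_k\ \mathrm{err}_k ,$$
where the supremum is over sequences satisfying Assumption 1. The learner may train on all examples jointly.

**Remark 1.** The CIL error on a task is at most its TP error plus its WP error. With one class per task, CIL is TP. The bounds below therefore transfer to CIL.

A distribution $P$ on $Z$ is *admissible* if $P(h)=1$ for some $h\in H$. An OOD detector sees only a sample $A\sim P^n$ and must accept or reject a batch $z\in Z^B$. It is *safe* if, for every admissible $P$, it always rejects batches lying wholly outside some $h\in H$ with $P(h)=1$.

Say that $z$ is *cut off* from $A$ if some $h\in H$ contains $A$ and no entry of $z$. A safe detector must reject such batches, because $P$ could be uniform on $A$. Rejecting exactly these batches is safe. The optimal worst-case false rejection rate is therefore
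$$\phi_B(n)=\sup_{P\text{ admissible}}\ \Pr_{A\sim P^n,\ z\sim P^B}[z\text{ is cut off from }A].$$
OOD detection from $B$ inputs is *learnable* if the nonincreasing sequence $\phi_B(n)$ tends to zero.

**Remark 2.** For $B=1$, allowing false acceptances does not change learnability. A detector with both worst-case error rates at most $\epsilon$ implies $\phi_1(n)\le2e\epsilon$ (Appendix A.1).

**Remark 3.** For halfspaces in $\mathbb R^{2B}$, $\phi_B(n)=1$ for every $n$. Take $P$ uniform on the points $(t,t^2,\dots,t^{2B})$ for $t=1,\dots,N$, and let $N\to\infty$. The halfspace $\prod_{i\le B}(t-t_i)^2\ge1/2$ omits exactly the points indexed by $t_1,\dots,t_B$.

### 3.2 OOD Detection Is Necessary and Sufficient with One Test Input

**Theorem 1.** For every $H$, $n\ge1$ and $T\ge2$,
$$\frac1{30}\min\Big\{\phi_1(n),\frac{T-1}{n+1}\Big\}\ \le\ \mathcal E_1(n,T)\ \le\ \min\Big\{\phi_1(n),\frac{d(T-1)}{n+1}\Big\}.$$

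Appendix A.1 gives the proof. Once $T\ge n+2$, seeing all tasks together gains at most a factor 30 over learning each one alone as an OOD problem.

This lower bound uses task-specific features. The same obstruction arises with shared features and the simplest classifier.

**Theorem 2.** Suppose task 1 supplies $n$ examples and each later task supplies any fixed number $n'\ge1$. For every single-input learner there are $T$ tasks in $\mathbb R^2$ such that
$$\mathrm{err}_1+\max_{k\ge2}\mathrm{err}_k\ \ge\ 1-\frac{n+1}{T-1}.$$
These tasks satisfy Assumption 1 for halfplanes with shared features, and a linear softmax classifier separates them perfectly.

Appendix A.2 gives the proof. When $T\gg n$, a learner that masters the later tasks loses the first one almost completely, although it has kept every training example.

### 3.3 Necessary Conditions for Frozen Task Models

A learner is *frozen* if, at task $k$, it permanently fixes a rule that accepts or rejects a batch. The rule may depend on a random seed and on all examples of tasks $1,\dots,k$. It reads only coordinates $1,\dots,k$ of training and test inputs. The prediction is the last task whose rule accepts, or task 1 if none does.

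Taking the argmax of frozen scores, as in HAT+CSI and Sup+CSI [1], has this form: rule $k$ accepts when score $k$ exceeds all earlier scores. Let $\mathcal E^{\rm fr}_B$ denote the minimax error over frozen learners.

**Theorem 3.** For every $H$, $B$ and $n$,
$$\tfrac12\phi_B(n)\ \le\ \sup_T\mathcal E^{\rm fr}_B(n,T)\ \le\ \phi_B(n).$$
For halfspace heads in $\mathbb R^{2B}$, $\mathcal E^{\rm fr}_B(n,T)\ge1/10$ once $T\ge C_Bn^{2B}$, where $C_B$ depends only on $B$.

Appendix A.3 gives the proof. In the long run, a batch helps a frozen learner only as much as it helps an OOD detector.

## 4 New CIL Techniques with Two Test Inputs

### 4.1 Main Result

**Theorem 4.** There is an absolute constant $C$ such that, for every $H$ of finite VC dimension $d$ and all integers $T,m\ge2$,
$$n\ge Cm\,(d\log m+\log^*T)\quad\Longrightarrow\quad \mathcal E_2(n,T)\le C\,\frac{\log^*T+\log^3m}{m}.$$

Appendices A.4–A.6 give the proof. Error $\epsilon$ needs only $\tilde O\big((d+\log^*T)\log^*T/\epsilon\big)$ examples per task, where $\tilde O$ hides powers of $\log(\log^*T/\epsilon)$. This is nearly the cost of learning a single head.

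Halfspace heads in $\mathbb R^4$ show the contrast. With $n$ examples per task:

- OOD detection from two inputs has error 1.
- Single-input learners reach constant error after $O(n)$ tasks.
- Frozen two-input learners reach constant error after $O(n^4)$ tasks.
- The method below has vanishing error when $T$ is a tower of twos of height $o(\sqrt n)$.

### 4.2 The Method

Each task has a region of inputs, and the prediction is the last task whose region contains both test inputs. The regions begin as ordinary heads and are then pruned. Examples are counted with multiplicity, and "fresh" means not used in an earlier step of the construction.

**Training the heads.** Head $k$ is trained once, against stored examples of earlier tasks.

**Lemma 1.** From $O(dm\log m)$ examples per task, one can construct regions $R_k$ and a set of tasks $\mathcal K$ with the following property. For each $k$, with probability at least $1-2/m$,
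$$k\in\mathcal K\qquad\text{and}\qquad P_k(R_k^c)+\sum_{j<k,\ j\in\mathcal K}P_j(R_k)\le\frac1m. \tag{1}$$

Each head thus takes little mass from the past. However, many heads may take their share from the same old task. Pruning addresses this. It works within groups of tasks.

**Screening a group $U$.** Put $b=\lceil\log m\rceil$ and draw $m$ fresh examples of each task in $U$. Empty the region of $w\in U$ if it contains more than $b$ of these examples from tasks earlier than $w$. The task remains in $U$.

**One round on a group $U$.** Suppose each input lies in at most $L$ regions of $U$. Put
$$r=2\big(b+\lceil\log(mL)\rceil\big),\qquad \Delta=mL(r+m+1),\qquad J=\lceil\log(4\Delta)\rceil .$$
All tasks in the following steps belong to $U$.

1. Screen $U$, and call the resulting regions $S_w$.
2. For each task $v$, draw $m$ fresh *anchors* and a sample $C_v$ of $m$ fresh *calibration points*. Call $w$ *crowded* if $S_w$ contains more than $r$ calibration points of earlier tasks.
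3. For a task $v$ and an input $\xi$, define
$$\Lambda(v,\xi)=\{w>v:\ w\text{ is not crowded and }\xi\in S_w\},$$
$$\Gamma(v,\xi)=\{u:\ \text{for some non-crowded }w\ge v,\ S_w\text{ contains }\xi\text{ and an anchor of }u\}.$$
For a vector $\pi$ of task weights, set
$$f_{v,\xi}(\pi)=\frac1{4r}\sum_{w\in\Lambda(v,\xi)}\pi_w+\frac1{4\Delta}\sum_{u\in\Gamma(v,\xi)}\pi_u .$$
4. Solve the system
$$\pi_v=1+\max_{\xi\in C_v}f_{v,\xi}(\pi),\qquad v\in U. \tag{2}$$
5. Give $v$ the *level* $\ell(v)=\lfloor\log\pi_v\rfloor$. Its new region $R'_v$ is empty if $v$ is crowded. Otherwise $R'_v=\{\xi\in S_v:f_{v,\xi}(\pi)\le\pi_v\}$.

The first sum in $f$ prevents a later rival from being much heavier than the true task. The second prevents it from being much lighter. The second test input matters because it is exchangeable with the anchors of the true task.

**Lemma 2.** System (2) has a unique solution, and all its weights are at least 1. Moreover:

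(a) Each input lies in at most $8r$ new regions of any one level.

(b) Suppose $u\in U$ satisfies $\sum_{v<u,\,v\in U}P_v(R_u)\le1/m$. Let $x,y\sim P_u$ be fresh independent inputs. Outside an event of probability at most $7/m$, if $x,y\in R_u$, then $x,y\in R'_u$, and every $w>u$ in $U$ with $x,y\in R'_w$ satisfies $|\ell(w)-\ell(u)|\le J$.

**Repeating the round.** Start with the single group $\mathcal K$ and $L=T$, and run a round on each group. Let $c_1$ be a sufficiently large absolute constant.

- If $\log(mL)\le c_1\log m$, screen each group once more and stop.
- Otherwise draw $\sigma$ uniformly from $\{0,\dots,mJ-1\}$ and split each group by the value of $\lfloor(\ell(v)+\sigma)/(mJ)\rfloor$. Repeat with the new regions and with $L$ replaced by $8rmJ$, which is valid by Lemma 2(a).

The new overlap bound is $O(m\log^2(mL))$. Iterating this reduction produces the $\log^*T$ in Theorem 4.

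### 4.3 Other Architectures

Without Assumption 1, two inputs still turn average accuracy into accuracy on every task, at a logarithmic cost.

**Theorem 5.** Let $0<\gamma\le1/2$ and $L=\lceil\log(T/\gamma)\rceil$. Suppose that for every nonempty set $U$ of tasks, joint training on $n'$ examples of each task in $U$ gives a single-input predictor whose expected TP error, averaged over $U$, is at most $\gamma$. Then $(L+1)n'+L/(2\gamma)$ examples per task suffice for worst-task error at most $5\gamma L$ with two test inputs.

Appendix A.7 gives the proof. For tasks separable by a linear softmax on $p$ shared features, standard uniform convergence gives $\gamma=O(p\log(n'T)/n')$. The second input therefore reduces the linear cost in Theorem 2 to a polylogarithmic one for this entire model class.

### 4.4 Implications for Existing Methods and Future Research

**Implication for replay and calibration.** Theorems 1 and 2 cover unlimited replay, output calibration and full retraining. Some loss of old tasks is statistical and cannot be prevented by protecting parameters.

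**Implication for parameter isolation.** Theorem 3 supports pairing frozen task models with OOD detection. Theorem 4 offers an alternative that also never retrains a head. Its pruned regions depend on an input only through the heads' binary outputs, and they can be recomputed from stored examples when a task arrives.

**Limitation and future work.** The necessity results concern worst-task error. Under Assumption 1, average error $O(d/n)$ is achievable without OOD detection, using the first step of Appendix A.4. The two test inputs must be independent given the task, which two augmentations of one image need not be. Whether the dependence on $\log^*T$ can be removed remains open.

## 5 Conclusion

Retaining every task in a long sequence is as hard as OOD detection when inputs are classified one at a time, or when each task's decision rule is frozen. With two inputs and a revisable combination of frozen heads, finite VC dimension suffices, up to a cost polynomial in $\log^*T$.

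## A Proof of Theorems and Lemmas

In the lower bounds, the tasks are chosen at random and errors are averaged over that choice. A lower bound on such an average holds for some fixed choice.

### A.1 Proof of Theorem 1

**Upper bounds.** For any $B$, let rule $k$ accept when the batch's $k$-th coordinates lie in $Z$ and are not cut off from those of task $k$'s sample. By Assumption 1, this rule rejects every batch from an earlier task. It rejects a batch from task $k$ with probability at most $\phi_B(n)$. Hence
$$\mathcal E_B(n,T)\le\mathcal E^{\rm fr}_B(n,T)\le\phi_B(n). \tag{3}$$

The other bound uses the following result.

**One-inclusion theorem [15].** A binary class of VC dimension $d$ has a deterministic prediction rule, independent of the order of the training examples, that makes at most $d$ leave-one-out mistakes on every finite sequence labelled by a member of the class.

For each $j<k$, train this rule on coordinate $k$ to distinguish tasks $j$ and $k$. A test input is exchangeable with the $n$ examples of its task, so the error on either task is at most $d/(n+1)$. Predict the task that wins all its comparisons. A union bound gives error at most $d(T-1)/(n+1)$.

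**Lower bound.** Fix an admissible $P$ with cut-off probability $\phi>0$. Among $n+1$ draws from $P$, the expected number cut off from the others is $(n+1)\phi$. So there is a sequence $w_0,\dots,w_n$, contained in a member of $H$, whose set $I$ of cut-off indices has $|I|\ge(n+1)\phi$.

Every input will have first coordinate $w_0$. For $k\ge2$, let $[k,w]$ be the input with $k$-th coordinate $w$ and $\bot$ in the remaining coordinates. Give each $k\ge2$ an independent type $t_k$, equal to $*$ with probability $1/2$ and otherwise uniform on $I$. Put $p=\min\{1/(T-1),1/(n+1)\}$.

- For $k\ge2$, $P_k$ outputs $[k,w_j]$ for a uniform index $j\ne t_k$.
- $P_1$ selects at most one slot, each $k\ge2$ having probability $p$. If it selects $k$ and $t_k\ne*$, it outputs $[k,w_{t_k}]$. Otherwise it outputs $(w_0,\bot,\dots,\bot)$.

Assumption 1 holds by the definition of $I$.

Fix $k\ge2$ and $i\in I$. Let $E$ be the event that no example of task 1 selects slot $k$. Let $E_i$ be the event that no example of task $k$ uses index $i$. Then $\Pr[E]\ge1/e$ and $\Pr[E_i\mid t_k=*]\ge1/e$, and $E$ is independent of the types and of $E_i$.

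The full training set has the same law given $\{t_k=i\}\cap E$ as given $\{t_k=*\}\cap E\cap E_i$. Let $a_{k,i}$ be the probability under this law that $[k,w_i]$ is assigned to task $k$. Let $a_k$ be its average over $i\in I$. Then
$$\mathrm{err}_1\ge\frac p{2e}\sum_{k\ge2}a_k,\qquad \mathrm{err}_k\ge\frac{|I|\,(1-a_k)}{2e^2(n+1)}\ge\frac{\phi(1-a_k)}{2e^2}.$$
If every $a_k\ge1/2$, then $\mathrm{err}_1\ge(T-1)p/(4e)$. Otherwise some $\mathrm{err}_k\ge\phi/(4e^2)$. Since $4e^2<30$, taking the supremum over $P$ finishes the proof. ∎

For Remark 2, a detector trained on the uniform law over $(w_j)_{j\ne i}$ rejects $w_i$ with probability at least $1-\epsilon$, for each $i\in I$. Under the uniform law on all $n+1$ indices, its false rejection rate is therefore at least $\phi(1-\epsilon)/e$. This gives $\phi\le2e\epsilon$ when $\epsilon\le1/2$, and the bound is trivial otherwise.

### A.2 Proof of Theorem 2

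Take distinct unit vectors $c_2,\dots,c_T$ with perpendicular unit vectors $c_k^\perp$. Let $N=n'(T-1)+1$. For $i,t\in\{1,\dots,N\}$, define
$$q_{k,i}=(1+\delta^2i^2)c_k+\delta i\,c_k^\perp,$$
$$g_{k,t}(x)=\langle x,c_k\rangle-1-2\delta t\langle x,c_k^\perp\rangle+\delta^2\big(t^2-\tfrac12\big).$$
Then $g_{k,t}(q_{k,i})=\delta^2((i-t)^2-\frac12)$, which is negative for $i=t$ and positive otherwise. For $j\ne k$, $g_{k,t}(q_{j,i})$ tends to $\langle c_j,c_k\rangle-1<0$ as $\delta\to0$. Fix $\delta>0$ so small that all the values with $j\ne k$ are negative.

Draw $t_2,\dots,t_T$ independently and uniformly. Let $P_k$ be uniform on $\{q_{k,i}:i\ne t_k\}$, and let $P_1$ be uniform on $\{q_{k,t_k}:k\ge2\}$. The function $g_{k,t_k}$ is positive on task $k$ and negative on all other tasks. So Assumption 1 holds, and the scores $0,g_{2,t_2},\dots,g_{T,t_T}$ classify perfectly.

Fix $k$ and draw $s\ne t_k$ uniformly. Let $E$ be the event that task 1's sample misses $q_{k,t_k}$ and task $k$'s sample misses $q_{k,s}$. A union bound gives $\Pr[E]\ge1-(n+1)/(T-1)$.

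Given $E$, the joint law of the data and $(t_k,s)$ is unchanged by swapping $t_k$ and $s$. The two points are thus equally likely to be assigned to task $k$, and
$$\Pr[q_{k,t_k}\text{ is not assigned to }1]+\Pr[q_{k,s}\text{ is not assigned to }k]\ge\Pr[E].$$
Averaging over $k$ proves the theorem. ∎

### A.3 Proof of Theorem 3

The upper bound is (3). For the lower bound, fix $\eta\in(0,1)$ and an admissible $P$ with support $W$ and cut-off probability $\phi>0$.

Choose a finite collection $\mathcal T$ of pairs $(V,z)$, where $V=h\cap W\ne\emptyset$ for some $h\in H$ and $z\in(W\setminus V)^B$. Choose it so that whenever $z\in W^B$ is cut off from $A\in W^n$, some $(V,z)\in\mathcal T$ has $A\subseteq V$.

Give each $k\ge2$ an independent type, equal to $*$ with probability $1-\eta$ and otherwise uniform on $\mathcal T$. The type determines two laws.

- For type $*$, let $I_k=P$ and let $Q_k$ be the point mass at $\bot$.
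- For type $(V,z)$, let $I_k=P(\cdot\mid V)$. Let $Q_k$ output a uniform entry of $z$ with probability $1/(n+1)$, and $\bot$ otherwise.

The first coordinate is always one fixed point of $W$. The other coordinates are independent. Under $P_1$, coordinate $j$ has law $Q_j$. Under $P_k$ with $k\ge2$, it has law $Q_j$ for $j<k$, has law $I_k$ for $j=k$, and equals $\bot$ for $j>k$. Assumption 1 holds.

Let $\omega_k$ consist of the seed and the coordinates below $k$ of the training examples and the test batch. Its law is the same whether the batch comes from task 1 or task $k$. It is independent of the type of $k$ together with all $k$-th coordinates. It determines the event $G_k$ that rules $2,\dots,k-1$ all reject.

Consider the following values of the $k$-th coordinates: $\bot$ for all examples of earlier tasks, $A$ for the examples of task $k$, and $z$ for the batch. Let $\alpha_k(A,z)$ be the probability over $\omega_k$ that $G_k$ holds and rule $k$ accepts with these values. Put
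$$\beta_k=\sum_{(A,z):\ z\text{ cut off from }A}P^n(A)\,P^B(z)\,\alpha_k(A,z).$$

Suppose the batch comes from task 1. For each cut-off pair $(A,z)$, these coordinate values occur with probability at least $cP^n(A)$, where
$$c=\frac{\eta}{e\,|\mathcal T|\,(B(n+1))^B}.$$
The events "$G_k$ holds and rule $k$ accepts" are disjoint over $k$. Hence $c\sum_k\beta_k\le1$, and some $k$ has $\beta_k\le1/(c(T-1))$.

For this $k$, restricting to type $*$ gives $\mathrm{err}_k\ge(1-\eta)(\phi\Pr[G_k]-\beta_k)$. Also $\Pr[G_k]\ge1-\mathrm{err}_1$. Any worst-case error guarantee $\rho$ therefore satisfies
$$\rho\ge(1-\eta)\Big(\phi(1-\rho)-\frac1{c(T-1)}\Big). \tag{4}$$
Letting $T\to\infty$ and then $\eta\to0$ gives $\sup_T\mathcal E_B^{\rm fr}(n,T)\ge\phi/(1+\phi)\ge\phi/2$. Now take the supremum over $P$.

For halfspaces, use the distribution of Remark 3 with $N=2nB$, so that $\phi\ge1/2$. For each $z$, take $V$ to be $W$ with the entries of $z$ removed, so that $|\mathcal T|\le N^B$. With $\eta=1/2$, we have $1/c=O_B(n^{2B})$. If $T-1\ge4/c$, then (4) gives $\rho\ge1/10$. ∎

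### A.4 Proof of Lemma 1

**A bound in expectation.** Put $n_0=256dm$ and draw independent counts $N_j\sim\mathrm{Bin}(n_0,1/2)$. For head $k$, train the one-inclusion rule on coordinate $k$, using $N_j$ examples of each task $j\le k$. Label task $k$ positive and earlier tasks negative. These labels agree with $h_k$.

Let $e_j(N)$ be the expected error on task $j$ when the count vector is $N$, and let $\mathbf 1_j$ be the $j$-th unit vector. The one-inclusion theorem gives
$$\sum_{j\le k}N_j\,e_j(N-\mathbf 1_j)\le d.$$
Take expectations and use $(i+1)\binom{n_0}{i+1}=(n_0-i)\binom{n_0}{i}$. This yields
$$\mathbb E\sum_{j\le k}(n_0-N_j)\,e_j(N)\le d.$$
Call $j$ *kept* if $N_j\le3n_0/4$. Let $Y$ be the sum of head $k$'s errors over the kept tasks $j\le k$. Then $\mathbb EY\le4d/n_0=1/(64m)$.

**Amplification.** By Markov's inequality, $Y>1/(4m)$ with probability at most $1/16$. Call such a run bad. Make $q=\lceil15\ln m\rceil$ independent runs. Let $R_k$ be the majority vote, and let $\mathcal K$ contain the tasks kept in every run.

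Hoeffding's inequality gives $\Pr[k\notin\mathcal K]\le qe^{-n_0/8}\le1/m$. It also shows that more than $q/4$ runs are bad with probability at most $e^{-2q(3/16)^2}\le1/m$.

Outside these two events, every mistake of the majority is shared by at least $q/4$ good runs. The total error in (1) is then at most $(4/q)\cdot q/(4m)=1/m$. ∎

### A.5 Proof of Lemma 2

**Existence and uniqueness.** We allow one task to have $m+1$ calibration points, as this is needed below. Consider the pairs $(v,\xi)$ with $\xi\in C_v$.

A fixed $w$ belongs to $\Lambda(v,\xi)$ for at most $r$ pairs, because it must be non-crowded. The anchors of a fixed $u$ lie in at most $mL$ regions. Each non-crowded region $S_w$ contains at most $r+m+1$ calibration points of tasks $v\le w$. So $u$ belongs to $\Gamma(v,\xi)$ for at most $\Delta$ pairs.

Write $F(\pi)$ for the right side of (2). Then
$$\|F(\pi)-F(\pi')\|_1\le\sum_v\sum_{\xi\in C_v}f_{v,\xi}(|\pi-\pi'|)\le\tfrac12\|\pi-\pi'\|_1.$$
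Thus $F$ is a contraction that preserves $[1,\infty)^U$, which proves the claim.

**Part (a).** Suppose $\xi$ lies in the new regions of $q\ge2$ tasks of one level, and let $v$ be the earliest. The other $q-1$ tasks belong to $\Lambda(v,\xi)$, and each has weight greater than $\pi_v/2$. Hence
$$\frac{(q-1)\pi_v}{8r}<f_{v,\xi}(\pi)\le\pi_v,$$
so $q\le8r$.

**Part (b).** A sum $X$ of independent indicators with mean $\mu$ satisfies $\mathbb Es^X\le e^{(s-1)\mu}$ for $s>0$. We exclude four kinds of events.

*(i) Screening empties the region of $u$.* The relevant count has mean at most 1. Taking $s=2$ bounds the probability by $e2^{-b-1}\le2/m$.

*(ii) The input $x$ lies in some $S_w$ that contains at least $r$ calibration points of earlier tasks.* Fix $x$ and a region $R_w$ containing it. The screening count $X$ and calibration count $X'$ of earlier tasks in $R_w$ are independent and have the same mean $\mu$. Taking $s=1/2$ and $s=3/2$ gives
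$$\Pr[X\le b,\ X'\ge r]\le2^be^{-\mu/2}\cdot(2/3)^re^{\mu/2}\le2^{b-r/2}\le\frac1{mL}.$$
At most $L$ regions contain $x$, so the event has probability at most $1/m$. We exclude the same event for $y$.

*(iii) The input $x$ is the unique maximizer in an enlarged run.* Add $x$ to $C_u$ and recompute the crowded tasks, the functions $f^+$ and the solution $\pi^+$. This computation is symmetric in the $m+1$ calibration points of $u$, which are independent draws from $P_u$. So $x$ is the unique maximizer of $f^+_{u,\xi}(\pi^+)$ among them with probability at most $1/(m+1)$. We exclude the same event for $y$, using a separate enlarged run.

*(iv) The input $y$ shares a later region with $x$ than every anchor does.* Let $\tau(x,\xi)$ be the last $w\in U$ with $x,\xi\in S_w$, or 0 if there is none. The event is that $\tau(x,y)>\tau(x,z)$ for every anchor $z$ of $u$. Given $x$ and the screening sample, $y$ and these anchors are exchangeable. The probability is at most $1/(m+1)$.

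The excluded events have total probability at most $7/m$. Assume that none occurs and that $x,y\in R_u$.

By (i), $x,y\in S_u$. By (ii), no task whose screened region contains $x$ is crowded, and adding $x$ to $C_u$ makes no new task crowded. In particular, $u$ is not crowded and $f^+=f$.

By (iii), removing $x$ does not change the maximum in the equation for $\pi_u^+$. So $\pi^+$ solves the original system, and uniqueness gives $\pi^+=\pi$. Therefore $f_{u,x}(\pi)\le\pi_u$ and $x\in R'_u$. The same argument gives $y\in R'_u$.

Now let $w>u$ satisfy $x,y\in R'_w$. Then $w\in\Lambda(u,x)$, and $x\in R'_u$ implies
$$\pi_w\le4r\,\pi_u.$$
By (iv), some anchor $z$ of $u$ has $w'=\tau(x,z)\ge\tau(x,y)\ge w$. The region $S_{w'}$ contains $x$ and $z$, and $w'$ is not crowded by (ii). Hence $u\in\Gamma(w,x)$, and $x\in R'_w$ implies
$$\pi_u\le4\Delta\,\pi_w.$$
Since $r\le\Delta$, we obtain $|\log\pi_w-\log\pi_u|\le J$. As $J$ is an integer, $|\ell(w)-\ell(u)|\le J$. ∎

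### A.6 Proof of Theorem 4

**Number of rounds.** Put $\kappa=\log(mL)/\log m\ge1$. Both $r$ and $J$ are $O(\kappa\log m)$. Replacing $L$ by $8rmJ$ therefore replaces $\kappa$ by at most $2\log\kappa+c_2$, for an absolute constant $c_2$.

Choose $c_1$ so large that two applications of this map take any $\kappa>c_1$ to at most $\log\kappa$. Initially $\kappa\le1+\log T$. The method thus stops after a deterministic number $K=O(\log^*T)$ of rounds, and in the last round $r,J=O(\log m)$. It uses $O(dm\log m)+(3K+1)m$ examples per task.

**Error before the final screening.** Fix a task $u$ and test inputs $x,y\sim P_u$. These inputs are independent of the whole construction. Except with probability $4/m$, (1) holds for $u$ and both inputs lie in its initial region.

Regions only shrink, and all groups are subsets of $\mathcal K$. So when (1) holds, the hypothesis of Lemma 2(b) holds for $u$ in every round. Apply that lemma conditionally on the earlier training steps. Its exceptional events have total probability at most $7K/m$.

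At each split, the interval of levels $[\ell(u)-J,\ell(u)+J]$ meets more than one block with probability at most $2J/(mJ)=2/m$. Exclude these events as well.

By induction on the rounds, $x$ and $y$ remain in the region of $u$. Every later task whose region still contains both inputs remains in the group of $u$. After the last round, all such tasks belong to
$$\mathcal N=\{w>u\text{ in the group of }u:\ |\ell(w)-\ell(u)|\le J\}.$$
This set is determined by the training steps and does not depend on $x$ or $y$.

**The final screening.** Condition on the earlier training steps only, and put $p_w=P_u(R'_w)$. Lemma 2(a) gives
$$\sum_{w\in\mathcal N}p_w\le8r(2J+1)=O(\log^2m).$$
The region of $w\in\mathcal N$ survives only if it contains at most $b$ of the $m$ screening examples of $u$. For every $p\in[0,1]$,
$$p\Pr[\mathrm{Bin}(m,p)\le b]=\sum_{i=0}^b\frac{i+1}{m+1}\Pr[\mathrm{Bin}(m+1,p)=i+1]\le\frac{b+1}{m+1}.$$
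So the probability that some surviving region in $\mathcal N$ contains both inputs is at most
$$\sum_{w\in\mathcal N}p_w^2\Pr[\mathrm{Bin}(m,p_w)\le b]\le\frac{b+1}{m+1}\sum_{w\in\mathcal N}p_w=O\Big(\frac{\log^3m}m\Big).$$
When (1) holds, the final screening empties the region of $u$ with probability at most $2/m$, as in event (i) of Appendix A.5.

If none of the listed events occurs, $u$ is the last task whose region contains both inputs. Therefore
$$\mathrm{err}_u\le\frac{6+9K+O(\log^3m)}m .\qquad ∎$$

### A.7 Proof of Theorem 5

Let $m=\lfloor1/(2\gamma)\rfloor$, and let $U_1$ contain all tasks. At each stage $i\le L$ with $U_i\ne\emptyset$, train a predictor $g_i$ on fresh data from $U_i$. Test it on $m$ fresh examples of each task in $U_i$. Let $U_{i+1}$ contain the tasks on which it makes a mistake.

We have $\mathbb E|U_{i+1}|\le m\gamma\,\mathbb E|U_i|\le\frac12\mathbb E|U_i|$. So $U_{L+1}$ is nonempty with probability at most $T2^{-L}\le\gamma$.

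Let $x,y\sim P_u$. If $u\in U_i$ and $g_i$ has error $p$ on $u$, the probability that $u$ leaves at stage $i$ while $g_i(x)\ne u$ is
$$p(1-p)^m\le\frac1{m+1}\le2\gamma.$$
The list $\{g_i(x)\}_i$ has at most $L$ members, and it omits $u$ with probability at most $\gamma+2\gamma L$.

Using $n'$ further examples per task, train a predictor for every pair of tasks. Each has expected error at most $2\gamma$ on either of its tasks. Output the member of the list that beats every other member on $y$, if there is one.

The list is independent of $y$ and of these pairwise predictors. So $u$ loses one of its comparisons with probability at most $2\gamma L$. The total error is at most $\gamma+4\gamma L\le5\gamma L$. ∎
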